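\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb R}}
\def\cB{{\mathcal B}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cV{{\mathcal V}}
\def\cX{{\mathcal X}}
\def\one{{\mathbf 1}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{\bf Existence without Convexity in Optimal Control with Elliptic Smoothing: A Sharp Threshold for Driftless Scalar Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ani\c{t}a and Di Persio introduced an optimal control problem for a Fokker-Planck equation on $\R^d$ whose coefficients depend on $\cS u=(I-\Delta)^{-1}u$, the price of a control $0\le u\le M_0$ being $\int(1+|x|^2)^\beta h(u)\,dx$. They obtained an optimal control for convex coercive $h$. We ask when convexity can be dropped. Suppose that there is no drift and that the diffusion coefficient is $1/m(\cS u)$, where $m\in C^3$ is positive and $m'$ does not vanish. We prove that an optimal control exists for all continuous coercive $h$ and all data (with terminal cost in $H^1$) if and only if $2\beta d\le1$ and $m''/m'>0$ on $(0,M_0)$. In the same model, if $2\beta d>1$, then every nonconvex $h$ in this class admits data with no optimal control. Existence follows from a Legendre condition which holds for general drifts and diffusion matrices. Nonexistence follows from a construction of costs, linear in the density, for which a prescribed singular control is the unique global minimizer of the convexified problem.
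\end{abstract}

\section{Introduction}

Convexity of the cost with respect to the control is the usual hypothesis behind the existence of optimal controls, and it excludes natural effects such as economies of scale. In \cite{ADP}, Ani\c{t}a and Di Persio steer a diffusing population by a stationary infusion $u$ of a substance, which the population senses through the concentration $\cS u=(I-\Delta)^{-1}u$. Their existence theorem assumes a convex cost. As $\cS$ averages out oscillations, one expects a nonconvex cost to reward ever finer mixtures of infusion rates, so that the infimum need not be attained. We show that whether this can happen depends on the dimension, on the weight in the cost, and on how the diffusion responds to the substance.
\vspace{3mm}

Fix $d\ge1$ and $T,\beta,M_0>0$. Let $\langle x\rangle=(1+|x|^2)^{1/2}$, $w(x)=\langle x\rangle^{2\beta}$, $L^2_\beta=L^2(\R^d;w\,dx)$ and $Q_T=(0,T)\times\R^d$. The problem of \cite{ADP} is
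$$\underset{u\in\cU_\beta}{\text{Minimize}}\ \ J_h(u)=\int_{Q_T}G\rho^u\,dx\,dt+\int_{\R^d}G_T\rho^u(T)\,dx+\int_{\R^d}w\,h(u)\,dx,\leqno({\bf P})$$
where $\cU_\beta=\{u\in L^2_\beta;\ 0\le u\le M_0\text{ a.e.}\}$ and $\rho^u$ solves
\begin{equation}\label{FP}
\partial_t\rho=-\nabla\cdot\big(b(x,\cS u)\rho\big)+\tfrac12\,\partial_i\partial_j\big(q_{ij}(x,\cS u)\rho\big)\ \text{ in }Q_T,\qquad\rho(0)=\rho_0 .
\end{equation}
Our standing hypotheses are the following.
\begin{itemize}
\item[\bf (H1)] The drift $b(x,s)$ is bounded and continuous on $\R^d\times[0,M_0]$, together with $\nabla_xb$, $b_s$ and $b_{ss}$.
\item[\bf (H2)] The matrix $q(x,s)$ is of class $C^2_b$, symmetric and uniformly positive definite.
\item[\bf (H3)] $\rho_0\in L^2(\R^d)$ is a probability density, $0\le G\in L^2(Q_T)$ and $0\le G_T\in H^1(\R^d)$. The word \emph{data} always means such a triple $(\rho_0,G,G_T)$.
\item[\bf (H4)] $h\in C([0,M_0])$, $h(0)=0$, and $h(s)\ge\frac\alpha2s^2$ for some $\alpha>0$.
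\end{itemize}
These are the hypotheses of the existence theorem in \cite{ADP}, with the convexity of $h$ removed and with $G_T\in H^1$, which \cite{ADP} requires for its maximum principle. If $q=\sigma\sigma^T$ with $\sigma\in C_b^2$ and $\rho_0$ has a second moment, then $(P)$ is equivalent to a control problem for the underlying diffusion process \cite[Section 3]{ADP}. Our counterexamples satisfy these conditions.

The sharp results concern the case in which the substance acts on the motility only, as in the bacterial model of \cite{Fu}.
\begin{itemize}
\item[\bf (H5)] $b=0$ and $q(x,s)=m(s)^{-1}I$, where $m\in C^3([0,M_0])$, $m>0$ and $m'$ does not vanish. We then put $\omega=m''/m'$.
\end{itemize}
We prove that, under (H5), \emph{problem $(P)$ has an optimal control for all $h$ and all data if and only if}
\begin{equation}\label{threshold}
2\beta d\le1\qquad\text{and}\qquad\omega>0\ \text{ on }(0,M_0).
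\end{equation}
The same condition decides whether, for linear $h$, all optimal controls are bang-bang for all data. For the motility $(1+s)^{-k}$, $k\ne0$, it reads $2\beta d\le1$ and $k>1$. If $2\beta d>1$, or if $\omega$ is negative somewhere, then the convex $h$ are the only ones for which $(P)$ is solvable for all data. Without (H5) we obtain a sufficient condition for existence.
\vspace{3mm}

The idea of proving existence by showing that the optimality conditions force a relaxed minimizer to be an ordinary one is classical; for partial differential equations see \cite{Raymond}, \cite{Lou}. Second order conditions on singular arcs go back to Kelley, Kopp and Moyer \cite{KKM}. The use of oscillating perturbations supported in a merely measurable singular set is due to Mazari, Nadin and Privat \cite{MNP}, and was carried to one-dimensional parabolic bilinear problems with monotone payoffs in \cite{Mazari}. The results closest to our Theorem \ref{legendre} are the pointwise condition of Mazari-Fouquer and Nadin \cite{MN} for source controls, and the integral condition of Lou and Yong \cite{LY} for controls in the leading term of a divergence form elliptic equation. Ours is a pointwise matrix inequality, from which the state and the adjoint state disappear under (H5). The converse is an inverse optimal control result in the spirit of Kalman \cite{Kalman}. Its difficulty is that the cost in $(P)$ is linear in $\rho^u$, so global optimality cannot be enforced by a quadratic tracking term. We know of no earlier existence or nonexistence result for $(P)$ with nonconvex $h$.
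\vspace{3mm}

Section 2 collects the properties of $\cS$ that we need. Section 3 contains the Legendre condition and the existence theorem. In Section 4 we construct data which make a given control optimal, and in Section 5 we deduce the threshold. Final comments and an Appendix close the paper.
\vspace{3mm}

\noindent{\bf Notations.} Function spaces and integrals are over $\R^d$ unless indicated, and $\|\cdot\|_p$ is the norm of $L^p$. We use $\|f\|_{H^1}^2=\|f\|_2^2+\|\nabla f\|_2^2$, the dual norm on $H^{-1}$, and the unitary Fourier transform. We write $A:B=A_{ij}B_{ij}$ and $A[\xi]=A_{ij}\xi_i\xi_j$, summing over repeated indices. The open ball $B_r(0)$ is denoted by $B_r$. We fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$, and put $\chi_R=\chi(\cdot/R)$. The letters $c,C$ stand for positive constants which may change from line to line. Finally,
$$W=w-\Delta w .$$

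\section{Further properties of the operator $\cS$}

We recall from \cite[Section 2]{ADP} that $\cS$ is bounded on $L^2_\beta$ and that $\cS u=\cB*u$, where
$$\cB(x)=\int_0^\infty(4\pi\theta)^{-d/2}e^{-\theta-|x|^2/(4\theta)}\,d\theta>0,\qquad\int\cB=1,\qquad\nabla\cB\in L^1 .$$
In particular
\begin{equation}\label{lip}
\|f\|_{W^{1,\infty}}\le C\|f-\Delta f\|_\infty\qquad(f\in H^2).
\end{equation}
For $u\in\cU_\beta$ we have $0\le\cS u\le M_0$, and $\nabla\cS u$, $\Delta\cS u$ are bounded independently of $u$.

\begin{lemma}\label{weight}
If $2\beta d\le1$, then $W(x)>0$ for $x\ne0$. If $2\beta d>1$, there is $R_\beta>0$ such that $W<0$ for $|x|<R_\beta$ and $W>0$ for $|x|>R_\beta$.
\end{lemma}

\begin{proof}
With $y=1+|x|^2$,
$$W=y^{\beta-2}\big[y(y-2\beta d)+4\beta(1-\beta)(y-1)\big].$$
If $2\beta d\le1$, both terms in the bracket are positive for $y>1$. Otherwise the bracket is a monic quadratic polynomial which is negative at $y=1$.
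\end{proof}

The next lemma shows that a perturbation confined to a measurable set can produce any concentration profile at small scales.

\begin{lemma}\label{concentration}
Let $x_0$ be a density point of a measurable set $E$ and let $Z\in C_c^\infty(B_1)$. For small $r>0$ there is $v_r\in L^\infty$, vanishing outside $E\cap B_r(x_0)$, such that $Z_r(y)=(\cS v_r)(x_0+ry)$ satisfies
$$\sup_y\ \langle y\rangle^{d+1}|Z_r(y)-Z(y)|\to0\quad\text{as }r\to0 .$$
\end{lemma}

\begin{proof}
Let $E_r=\{y\in B_1;\ x_0+ry\in E\}$ and $f_r=(r^2-\Delta)Z$. Choose a polynomial $P_r$ of degree at most two such that
$$g_r=\one_{E_r}P_r-\one_{B_1\setminus E_r}f_r$$
is orthogonal to all polynomials of degree at most two. Since $|B_1\setminus E_r|\to0$, the matrix of this linear system tends to the Gram matrix of the monomials in $L^2(B_1)$, and its right-hand side tends to zero. So $P_r$ exists for small $r$ and $P_r\to0$. Hence $g_r\to0$ in $L^1\cap L^d$.

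Put $v_r(x_0+ry)=r^{-2}(f_r+g_r)(y)$, which vanishes for $y\notin E_r$. Then $Z_r-Z=\cB_r*g_r$, where $\cB_r(y)=r^{d-2}\cB(ry)$ is the kernel of $(r^2-\Delta)^{-1}$. The formula for $\cB$ gives $|D^3\cB(x)|\le C|x|^{-d-1}$, and $\cB_r$ satisfies this bound with the same $C$. By Taylor's formula and the orthogonality,
$$|Z_r(y)-Z(y)|\le C\|g_r\|_1|y|^{-d-1}\qquad(|y|\ge2).$$
The Alexandrov maximum principle for $\Delta-r^2$ \cite[Theorem 9.1]{GT} gives
$$\sup_{B_2}|Z_r-Z|\le\sup_{\partial B_2}|Z_r-Z|+C\|g_r\|_d$$
with $C$ independent of $r$. The lemma follows.
\end{proof}

\begin{lemma}\label{interp}
Let $v\in L^2_\beta$, $|v|\le M_0$ and $\zeta=\cS v$. Let $\gamma\ge0$ be $1$-Lipschitz with $\gamma^4\le Cw$. Then
\begin{align}
\int|\zeta|^3&\le\tfrac43M_0\|\zeta\|_{H^{-1}}^2,\label{cubic}\\
\|\gamma\zeta\|_2^2&\le2\|\zeta\|_{H^{-1}}\|\gamma^2v\|_{H^{-1}}+4\|\zeta\|_{H^{-1}}^2.\label{weighted}
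\end{align}
\end{lemma}

\begin{proof}
Testing $\zeta-\Delta\zeta=v$ with $\zeta^3$ gives $\|\zeta|\zeta|\|_{H^1}^2\le\frac43M_0\int|\zeta|^3$. Since $\int|\zeta|^3\le\|\zeta\|_{H^{-1}}\|\zeta|\zeta|\|_{H^1}$, we get \eqref{cubic}.

Next test with $\min(\gamma,j)^4\zeta$ and let $j\to\infty$, which is allowed because $v,\zeta\in L^2_\beta$. This gives
$$\|\gamma^2\zeta\|_{H^1}^2\le\int\gamma^4\zeta v+4\|\gamma\zeta\|_2^2,$$
so that $\|\gamma^2\zeta\|_{H^1}\le\|\gamma^2v\|_{H^{-1}}+2\|\gamma\zeta\|_2$. Insert this in $\|\gamma\zeta\|_2^2\le\|\zeta\|_{H^{-1}}\|\gamma^2\zeta\|_{H^1}$ and use Young's inequality to obtain \eqref{weighted}.
\end{proof}

\begin{lemma}\label{exterior}
Let $R_0\ge1$.

(i) If $f\in L^\infty$ vanishes on $B_{3R_0}$, then $(I-\Delta)(\chi_{R_0}\cS f)$ vanishes outside $B_{2R_0}\setminus B_{R_0}$, and its norm in $W^{1,\infty}$ is at most $C\|f\|_\infty$.

(ii) If $F\in C_c(\R^d)$ and $\cS F>0$ on $B_{R_0}^c$, then $\cS(e^{-2\langle\cdot\rangle})\le C\,\cS F$ on $B_{R_0}^c$ for some $C$.
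\end{lemma}

\begin{proof}
(i) In $B_{3R_0}$ we have $(I-\Delta)\cS f=0$ and $|\cS f|\le\|f\|_\infty$. Interior estimates bound the derivatives of $\cS f$ on $B_{2R_0}$.

(ii) For $g=e^{-2\langle x\rangle}$ we have $\Delta g/g\to4$ at infinity. So there is $R_1>R_0$ such that $(I-\Delta)(\cS g+g)=2g-\Delta g\le0=F$ outside $B_{R_1}$. Choose $C$ with $\cS g+g\le C\cS F$ for $R_0\le|x|\le R_1$. Both sides vanish at infinity, and the maximum principle extends the inequality to $|x|\ge R_1$.
\end{proof}

\section{A Legendre condition and existence of an optimal control}

Hypothesis (H5) is not assumed in this section. Put
$$L_u\psi=b(x,\cS u)\cdot\nabla\psi+\tfrac12q(x,\cS u):D^2\psi,\qquad\cV=L^2(0,T;H^2)\cap W^{1,2}(0,T;L^2),$$
and let $J_0(u)$ be the sum of the first two terms of $J_h(u)$. We use three facts from \cite[Theorems 3.1, 3.2 and Propositions 3.1, 6.2]{ADP}, all valid in every dimension.
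\begin{itemize}
\item[(F1)] Equation \eqref{FP} has a unique weak solution in $L^2(0,T;H^1)\cap W^{1,2}(0,T;H^{-1})$. If $u_n,u\in\cU_\beta$ and $u_n\rightharpoonup u$ in $L^2_\beta$, then $\rho^{u_n}\to\rho^u$ in $C([0,T];L^2)$.
\item[(F2)] If $h$ is convex, then $J_h$ has a minimizer.
\item[(F3)] For $f\in L^2(Q_T)$ and $\psi_T\in H^1$, the problem $\partial_t\psi+L_u\psi=-f$, $\psi(T)=\psi_T$ has a unique solution in $\cV$, and $\|\psi\|_\cV\le C(\|f\|_{L^2(Q_T)}+\|\psi_T\|_{H^1})$.
\end{itemize}
Given a reference control $u^*\in\cU_\beta$, write $L_*=L_{u^*}$ and $\rho=\rho^{u^*}$, and let $p\in\cV$ solve
\begin{equation}\label{adjoint}
\partial_tp+L_*p=-G,\qquad p(T)=G_T .
\end{equation}
Let $\psi_f$ solve the same problem with $(f,0)$ in place of $(G,G_T)$. Testing the equations of $\rho^u$ and $\rho$ with $p$ and with $\psi_f$, we get
\begin{equation}\label{duality}
\begin{split}
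J_0(u)-J_0(u^*)&=\int_{Q_T}\rho^u(L_u-L_*)p,\\
\int_{Q_T}(\rho^u-\rho)f&=\int_{Q_T}\rho^u(L_u-L_*)\psi_f .
\end{split}
\end{equation}
With the coefficients evaluated at $(x,\cS u^*(x))$, define
$$L'=b_s\cdot\nabla+\tfrac12q_s:D^2,\qquad L''=b_{ss}\cdot\nabla+\tfrac12q_{ss}:D^2,$$
$$F=\int_0^T\rho\,L'p\,dt\in L^1,\qquad K=\int_0^T\rho\,L''p\,dt\in L^1 .$$

\begin{theorem}[Legendre condition]\label{legendre}
Let $u^*$ minimize $J_h$, and let $h$ be affine with slope $\kappa$ on an open interval $A\subset(0,M_0)$. Then, for a.e. $x$ such that $u^*(x)\in A$, we have $F(x)=-\kappa W(x)$, and the matrix
$$K(x)\,q(x,\cS u^*(x))+2\kappa W(x)\,q_s(x,\cS u^*(x))$$
is positive semidefinite.
\end{theorem}

\begin{proof}
It is enough to work on $E=\{u^*\in A'\}$, where $A'\subset A$ is a compact interval.

\step{1} Let $v\in L^\infty$ have compact support and vanish outside $E$. Put $\zeta=\cS v$ and $f=\zeta L'p$. The control $u^*+\tau v$ is admissible for small $|\tau|$, and its state $\rho_\tau$ tends to $\rho$ in $L^2(Q_T)$ by (F1). By \eqref{duality}, Taylor's formula and dominated convergence,
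\begin{align*}
J_0(u^*+\tau v)-J_0(u^*)&=\tau\int_{Q_T}\rho_\tau f+\frac{\tau^2}2\int K\zeta^2+o(\tau^2),\\
\int_{Q_T}\rho_\tau f&=\int F\zeta+\tau\int_{Q_T}\rho\,\zeta L'\psi_f+o(\tau).
\end{align*}
The control cost changes by exactly $\tau\kappa\int wv$. Optimality therefore gives
\begin{equation}\label{variations}
\int F\zeta+\kappa\int wv=0,\qquad\int K\zeta^2+2\int_{Q_T}\rho\,\zeta L'\psi_f\ge0 .
\end{equation}

\step{2} For a function $g$ of $x$, possibly also of $t$, write $\tilde g(y)=g(x_0+ry)$. Almost every $x_0\in E$ is a density point of $E$ at which Proposition \ref{lebesgue} holds for $F,K\in L^1$ and for $\rho,L'p\in L^2(\R^d;L^2(0,T))$. Fix such an $x_0$ and a real $Z\in C_c^\infty(B_1)$. Take $v_r$, $Z_r$ from Lemma \ref{concentration}, and let $\zeta_r=\cS v_r$. As $r\to0$,
\begin{equation}\label{limits}
\begin{gathered}
r^{-d}\int F\zeta_r\to F(x_0)\int Z,\qquad r^{-d}\int K\zeta_r^2\to K(x_0)\int Z^2,\\
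Z_r\tilde\rho\to Z\rho(\cdot,x_0),\qquad Z_r\widetilde{L'p}\to Z\,L'p(\cdot,x_0)\quad\text{in }L^2(Q_T).
\end{gathered}
\end{equation}
Let $w_0\in C_c^\infty$ agree with $w$ near $x_0$. Then
$$r^{-d}\int wv_r=r^{-d}\int(w_0-\Delta w_0)\zeta_r\to W(x_0)\int Z .$$
Taking $\int Z\ne0$, we get $F(x_0)=-\kappa W(x_0)$ from \eqref{variations}.

\step{3} Let $\psi_r=\psi_{\zeta_rL'p}$. By (F3) and \eqref{limits}, $\|\psi_r\|_\cV\le Cr^{d/2}$. Hence
$$\tilde\psi_r,\qquad\partial_t\tilde\psi_r,\qquad V_r=\widetilde{\nabla\psi_r},\qquad H_r=\widetilde{D^2\psi_r}$$
are bounded in $L^2(Q_T)$, and converge weakly along a sequence $r\to0$. Since $\nabla_y\tilde\psi_r=rV_r$ and $\nabla_yV_r=rH_r$, the limits of $\tilde\psi_r$ and $V_r$ do not depend on $y$. Being square integrable, they vanish. Thus $\partial_t\tilde\psi_r\rightharpoonup0$ as well.

Let $H$ be the limit of $H_r$, and let $q^0,q_s^0$ be the values of $q,q_s$ at $(x_0,\cS u^*(x_0))$. The rescaled coefficients are bounded and converge pointwise, so the equation for $\psi_r$ yields $\frac12q^0:H=-Z\,L'p(t,x_0)$. Each $H_r$ is a Hessian in $y$. Its Fourier transform in $y$ is therefore a scalar multiple of $\xi\otimes\xi$ a.e., and this property passes to weak limits. It follows that
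$$\tfrac12q_s^0:\widehat H(t,\xi)=-\frac{q_s^0[\xi]}{q^0[\xi]}\,\widehat Z(\xi)\,L'p(t,x_0).$$
Divide the inequality in \eqref{variations} by $r^d$ and pass to the limit, using the strong convergence of $Z_r\tilde\rho$. We obtain
$$\int\Big(K(x_0)-2F(x_0)\frac{q_s^0[\xi]}{q^0[\xi]}\Big)|\widehat Z(\xi)|^2\,d\xi\ge0 .$$
The bracket is even, homogeneous of degree zero, and continuous for $\xi\ne0$. By dilation and density the inequality holds for all real $Z\in L^2$, so the bracket is nonnegative. With Step 2, this proves the theorem.
\end{proof}

\subsection{Existence of an optimal control}

Let $\bar h$ be the convex envelope of $h$ on $[0,M_0]$ and let
$$N_h=\{s;\ h(s)>\bar h(s)\}.$$
The function $\bar h$ satisfies (H4), and $N_h$ is an open subset of $(0,M_0)$. On each component of $N_h$ the function $\bar h$ is affine. Its slope there is positive, because $\bar h(0)=0$ and $\bar h>0$ elsewhere. The following relaxation lemma is standard; see \cite[Chapter X]{ET}.

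\begin{lemma}\label{relax}
We have $\inf J_h=\min J_{\bar h}$. Consequently, $u$ minimizes $J_h$ if and only if it minimizes $J_{\bar h}$ and $u(x)\notin N_h$ a.e.
\end{lemma}

\begin{proof}
By (F2) and $h\ge\bar h$, it suffices to show that $\inf J_h\le J_{\bar h}(u)$ for each $u\in\cU_\beta$. By truncation and (F1), we may assume that $u$ has compact support. Let $u_\pm(x)$ be the endpoints of the component of $N_h$ containing $u(x)$, with $u_\pm(x)=u(x)$ if $u(x)\notin N_h$. There is a measurable $\theta$ with values in $[0,1]$ such that
$$u=\theta u_++(1-\theta)u_-,\qquad\bar h(u)=\theta h(u_+)+(1-\theta)h(u_-).$$
Choose sets $E_j$ with $\one_{E_j}\to\theta$ weakly$^*$ in $L^\infty$, and put $u_j=u_+\one_{E_j}+u_-\one_{E_j^c}$. Then $u_j\rightharpoonup u$ in $L^2_\beta$ and $J_h(u_j)\to J_{\bar h}(u)$.
\end{proof}

\begin{theorem}\label{existence}
Suppose that for a.e. $x$ and every $s\in(0,M_0)$ there is $\theta\in\R$ such that, at $(x,s)$, we have $b_{ss}=\theta b_s$ and $q_{ss}=\theta q_s$, and the matrix $W(x)(2q_s-\theta q)$ has a negative eigenvalue. Then, for all data and all $h$ satisfying (H4), the functionals $J_h$ and $J_{\bar h}$ have the same minimizers. In particular $(P)$ has an optimal control.
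\end{theorem}

\begin{proof}
Let $u^*$ minimize $J_{\bar h}$. Suppose that, on a set of positive measure, $u^*$ lies in a component of $N_h$, and let $\kappa>0$ be the slope of $\bar h$ there. Since $\cB>0$, we have $0<\cS u^*<M_0$ everywhere. Apply Theorem \ref{legendre} to $\bar h$. Almost everywhere on that set $K=\theta F=-\theta\kappa W$, so $\kappa W(2q_s-\theta q)$ is positive semidefinite. This is a contradiction, and Lemma \ref{relax} concludes the proof.
\end{proof}

\begin{remark}\label{indefinite}
If $b$ and $q$ are affine in $s$, we may take $\theta=0$. By Lemma \ref{weight}, the theorem then applies for $2\beta d\le1$ if $q_s$ has a negative eigenvalue at a.e. point. It applies for every $\beta>0$ if $q_s$ has eigenvalues of both signs at a.e. point.
\end{remark}

\section{Prescribing the optimal control}

From now on we also assume (H5). The next theorem turns conditions on a control and on a candidate switching function $\Phi$ into global optimality for suitable data. Condition (a) is Pontryagin's rule and (b) is a form of the Legendre condition. Condition (c) asks for growth of the first order term away from the set $\{\gamma=0\}$, in the spirit of the structural assumptions of bang-bang theory \cite{CWW}.

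\begin{theorem}\label{inverse}
Assume (H4), (H5) and that $h$ is convex. Let $u^*\in\cU_\beta$ have compact support. Let $F^\sharp\in C_c^1(\R^d)$ be such that $\Phi=\cS F^\sharp$ is positive for large $|x|$, and put
$$D(u)=\int\big[w\,(h(u)-h(u^*))+\Phi\,(u-u^*)\big]\,dx .$$
Let $\gamma\ge0$ be $1$-Lipschitz, with $\gamma\to\infty$ at infinity and $\gamma^4\le Cw$. Suppose that
\begin{itemize}
\item[(a)] $u^*(x)$ minimizes $s\mapsto w(x)h(s)+\Phi(x)s$ on $[0,M_0]$ for a.e. $x$;
\item[(b)] $\omega(\cS u^*)F^\sharp\ge-C\gamma^2$ on $\R^d$;
\item[(c)] $\|\gamma^2(u-u^*)\|_{H^{-1}}^2\le CD(u)$ for all $u\in\cU_\beta$.
\end{itemize}
Then there are data, with $\rho_0\in C_c^1(\R^d)$, such that
$$J_h(u)\ge J_h(u^*)+\|\cS(u-u^*)\|_{H^{-1}}^2\qquad\text{for all }u\in\cU_\beta .$$
\end{theorem}

\begin{proof}
We construct the adjoint state $p$ and read $G$ and $G_T$ from \eqref{adjoint}. The dominant part of $L_*p$ is a large multiple of
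$$\vartheta(t)=T-2t .$$
Since $\vartheta$ has mean zero, this part hardly affects the first variation. It does contribute a nonnegative quantity $\cN$ to $J_h(u)-J_h(u^*)$, even when $u$ is far from $u^*$.

There are three large parameters $\Lambda$, $R$, $\ell$, chosen in this order. Constants $c,C$ are independent of them and of $u$. Constants $C_1$ may depend on $\Lambda$ and $R$, but not on $\ell$ or $u$.

Fix $R_0\ge1$ such that $u^*=F^\sharp=0$, $\Phi>0$ and $\gamma\ge1$ on $B_{R_0}^c$. For $r\ge R_0$ let $\varepsilon_r=r^{-2}+\sup_{B_r^c}\gamma^{-1}$, so that $\varepsilon_r\to0$ as $r\to\infty$. We need only consider $u$ with $D=D(u)<\infty$. Put
$$\zeta=\cS(u-u^*),\qquad\cE=\|\zeta\|_{H^{-1}}^2+\|\gamma\zeta\|_2^2,$$
$$m_u=m(\cS u),\qquad m_*=m(\cS u^*),\qquad m_*'=m'(\cS u^*),\qquad\mu=m_u-m_* .$$
We have $\mu=\zeta\int_0^1m'(\cS u^*+\tau\zeta)\,d\tau$. This integral and its reciprocal are bounded in $W^{1,\infty}$, uniformly in $u$. Therefore
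\begin{equation}\label{mu}
c\|\zeta\|_{H^{-1}}\le\|\mu\|_{H^{-1}}\le C\|\zeta\|_{H^{-1}},\qquad\|\mu\|_{L^2(B_r^c)}\le C\varepsilon_r\cE^{1/2}.
\end{equation}
We use the semigroup $P_t^u=e^{tL_u}$ and the operators $\cK_t$ of Proposition \ref{semigroup}.

\step{1} \emph{A coercive quantity.} Let
$$\cN=\int_0^T\vartheta(t)\int\mu\,P_t^u(\mu/m_u)\,dx\,dt .$$
We claim that for every $\delta>0$ there is $C_\delta$, independent of $u$, with
\begin{equation}\label{coercive}
\cE\le\delta D+C_\delta\,\cN .
\end{equation}
Let $g=(I-L_u)^{-1}(\mu/m_u)$, that is, $m_ug-\frac12\Delta g=\mu$. Then $\|g\|_{H^1}\le C\|\mu\|_{H^{-1}}$ and $\|\mu\|_{H^{-1}}^2\le C\int\mu g$. For $y\ge0$,
$$\int_0^T\vartheta(t)e^{-ty}\,dt=y\int_0^Tt(T-t)e^{-ty}\,dt\ge\frac{c\,y}{(1+y)^2}.$$
The spectral theorem for $-L_u$ in $L^2(m_u\,dx)$ thus gives $\cN\ge c\|\nabla g\|_2^2$.

For $r\ge R_0$, split $\widehat g$ at $|\xi|=r^{-2}$. The low frequency part of $g$ is bounded pointwise by $Cr^{-d}\|g\|_2$. The other part has $L^2$ norm at most $r^2\|\nabla g\|_2$. Hence
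$$\|\chi_rg\|_{H^1}\le Cr^{-d/2}\|g\|_2+Cr^2\cN^{1/2}.$$
Write $\int\mu g=\int\mu\chi_rg+\int\mu(1-\chi_r)g$. By \eqref{mu} and Young's inequality,
$$\|\zeta\|_{H^{-1}}^2\le C(r^{-d/2}+\varepsilon_r)\cE+Cr^4\cN .$$
On the other hand, \eqref{weighted} and (c) give $\cE\le\frac\delta2D+C_\delta\|\zeta\|_{H^{-1}}^2$. Taking $r$ large, depending on $\delta$, we obtain \eqref{coercive}.

\step{2} \emph{The initial density.} Let $R\ge2R_0$ and $\rho_0=m_*\chi_{2R}$. The mass of $\rho_0$ is irrelevant: dividing $\rho_0$ by it, and multiplying $G$ and $G_T$ by it, leaves $J_h$ unchanged.

Put $n^u=\rho^u/m_u$ and $n_*=n^{u^*}$. By \eqref{FP}, $n^u(t)=P_t^u(\rho_0/m_u)$, and in particular $n_*(t)=P_t^{u^*}\chi_{2R}$. The function $k=L_*\chi_{2R}$ belongs to $H^2$. Since $1/m_*$ has bounded gradient and Laplacian, $\|k\|_\infty+\|L_*k\|_\infty\le CR^{-2}$. Now $\partial_tn_*=P_t^{u^*}k$ and $\Delta\partial_tn_*=2m_*P_t^{u^*}L_*k$. By \eqref{lip}, for $0\le t\le T$,
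\begin{equation}\label{nstar}
\|\partial_tn_*(t)\|_{W^{1,\infty}}+\|n_*(t)-1\|_{W^{1,\infty}(B_{2R})}\le CR^{-2}.
\end{equation}
We take $R$ so large that $n_*\ge\frac12$ on $B_{2R}$. From $L_*e^{-2\langle x\rangle}\le Ce^{-2\langle x\rangle}$ and the positivity of the semigroup we also get
\begin{equation}\label{decay}
0\le n_*\le C_1e^{-2\langle x\rangle}.
\end{equation}

Let $Y(t)=\int_0^t(n^u-n_*)\,d\tau$. Integrating the two state equations in time and subtracting gives $m_u\partial_tY-\frac12\Delta Y=-\mu n_*$. By Duhamel's formula and an integration by parts,
$$Y(t)=-\cK_t(\mu\chi_{2R})-\int_0^t\cK_{t-\tau}\big(\mu\,\partial_\tau n_*(\tau)\big)\,d\tau .$$
Proposition \ref{semigroup}, \eqref{mu} and \eqref{nstar} now yield
\begin{equation}\label{Y}
\|Y(t)\|_{H^1}\le C\cE^{1/2},\qquad\|Y(t)+\cK_t\mu\|_{H^1}\le C\varepsilon_R\cE^{1/2}.
\end{equation}
Since $\cN=\int_{Q_T}\vartheta\mu\,\partial_t\cK_t\mu$, we have
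$$-\int_{Q_T}\vartheta\chi_R\mu\,\partial_tY=\cN+\int_{Q_T}\vartheta(1-\chi_R)\mu\,\partial_tY-\int_{Q_T}\vartheta\mu\,\partial_t(Y+\cK_t\mu).$$
Integrate the last two terms by parts in $t$ and use \eqref{mu} and \eqref{Y}. The result is
\begin{equation}\label{gain}
-\int_{Q_T}\vartheta\chi_R\mu\,\partial_tY\ge\cN-C\varepsilon_R\cE .
\end{equation}

\step{3} \emph{The running and terminal costs.} Let $\cX$ be the set of $f\in W^{1,\infty}$ which vanish outside $B_{2R_0}$ and satisfy $\|f-F^\sharp\|_{W^{1,\infty}}\le1$. For $f\in\cX$ define
$$a_f=\Big(\int_0^Tn_*\,dt\Big)^{-1}\Big(\frac f{m_*'}+\Lambda\chi_R\int_0^T\vartheta n_*\,dt\Big),\qquad\pi_f=a_f-\Lambda\vartheta\chi_R,$$
with $a_f=0$ outside $B_{2R}$. By construction, and by \eqref{nstar} and $\int_0^T\vartheta\,dt=0$,
\begin{equation}\label{af}
m_*'\int_0^Tn_*\pi_f\,dt=f,\qquad\|a_f\|_{W^{1,\infty}}\le C(1+\Lambda\varepsilon_R).
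\end{equation}
Let $p_f(t)$ be the convolution of $2m_*\pi_f(t)$ with the fundamental solution of $-\Delta$. Then $-L_*p_f=\pi_f$ and, in every dimension, $|p_f|\le C_1\langle x\rangle$ and $|\nabla p_f|\le C_1$. The function $p_f$ is affine in $t$, so its time derivative obeys the same bounds.

Fix a smooth $\Theta>0$ equal to $1$ on $B_2$ and to $e^{-|x|}$ for large $|x|$. For $\ell\ge2R$ put
$$p=\chi_\ell\,p_f+\ell^{3/2}(1+T-t)\,\Theta(x/\ell),\qquad G=-\partial_tp-L_*p,\qquad G_T=p(T).$$
Then $p\in\cV$, $G\in L^2(Q_T)$, $G_T\in H^2$ and $-L_*p=\pi_f+\pi_f^\infty$, where
$$\pi_f^\infty=-\frac1{2m_*}\Big(2\nabla\chi_\ell\cdot\nabla p_f+p_f\Delta\chi_\ell+\ell^{-1/2}(1+T-t)(\Delta\Theta)(x/\ell)\Big).$$
This function is affine in $t$ and vanishes on $B_\ell$. For $f,f_1,f_2\in\cX$,
\begin{equation}\label{far}
|\pi_f^\infty|\le C_1\ell^{-1/2}\Theta(x/\ell),\qquad|\pi_{f_1}^\infty-\pi_{f_2}^\infty|\le C_1\ell^{-1}\|f_1-f_2\|_\infty .
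\end{equation}
Both $G$ and $G_T$ are at least $(\ell^{3/2}-C_1\ell)\Theta(x/\ell)$, so they are positive for large $\ell$.

\step{4} \emph{The choice of $f$.} Let $F_f^\infty=m_*'\int_0^Tn_*\pi_f^\infty\,dt$. By \eqref{far} and Lemma \ref{exterior}(i), the map
$$f\mapsto F^\sharp-(I-\Delta)\big(\chi_{R_0}\cS F_f^\infty\big)$$
is a contraction of $\cX$ into itself for large $\ell$. Let $f$ be its fixed point. This determines the data, which do not depend on $u$. Put
$$\pi=-L_*p,\qquad F=m_*'\int_0^Tn_*\pi\,dt=f+F_f^\infty .$$
Then $F=F^\sharp$ on $B_{R_0}$ and $\cS F=\Phi+(1-\chi_{R_0})\cS F_f^\infty$. By \eqref{decay}, \eqref{far} and Lemma \ref{exterior}, for large $\ell$,
\begin{equation}\label{errors}
|F-F^\sharp|\le C_1\ell^{-1/2}\gamma^2,\qquad|\cS F-\Phi|\le\tfrac12\Phi\,\one_{B_{R_0}^c}.
\end{equation}

\step{5} \emph{Conclusion.} Under (H5) we have $\rho^u(L_u-L_*)p=n^u\mu\pi$. Since $n^u=n_*+\partial_tY$, \eqref{duality} gives the exact identity
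\begin{align*}
J_h(u)-J_h(u^*)&=\int\big[w\,(h(u)-h(u^*))+(u-u^*)\,\cS F\big]\\
&\quad+\int F\Big(\frac\mu{m_*'}-\zeta\Big)+\int_{Q_T}\mu\pi\,\partial_tY .
\end{align*}
The integrand of $D$ is nonnegative by (a), and is at least $\Phi u$ on $B_{R_0}^c$. By \eqref{errors}, the first term is at least $D/2$.

Next, $\mu/m_*'-\zeta=\frac12\omega(\cS u^*)\zeta^2+O(|\zeta|^3)$. By (b), \eqref{cubic} and \eqref{errors}, the second term is at least $-(C+C_1\ell^{-1/2})\cE$.

In the third term write $\pi=a_f-\Lambda\vartheta\chi_R+\pi_f^\infty$. The contribution of $a_f$ is $\int\mu a_fY(T)$, which is at least $-C(1+\Lambda\varepsilon_R)\cE$ by \eqref{mu}, \eqref{Y} and \eqref{af}. The middle part is estimated by \eqref{gain}. For $\pi_f^\infty$ we integrate by parts in $t$ and use \eqref{mu}, \eqref{Y} and \eqref{far}, obtaining at least $-C_1\ell^{-1/2}\cE$. Altogether,
$$J_h(u)-J_h(u^*)\ge\tfrac12D+\Lambda\cN-\big(C_0+C_0\Lambda\varepsilon_R+C_1\ell^{-1/2}\big)\cE,$$
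where $C_0$ is independent of $\Lambda$, $R$, $\ell$ and $u$. By \eqref{coercive}, we can choose $\Lambda$ such that $\frac12D+\Lambda\cN\ge(C_0+3)\cE$ for all $u$. Then choose $R$ with $C_0\Lambda\varepsilon_R\le1$, and finally $\ell$ with $C_1\ell^{-1/2}\le1$, both large enough for the previous steps. We get $J_h(u)-J_h(u^*)\ge\cE$.
\end{proof}

\section{Nonexistence and the sharp threshold}

We first produce singular controls to which Theorem \ref{inverse} applies.

\begin{proposition}\label{singular}
Assume (H4), (H5), and let $h$ be convex and affine near $s_0\in(0,M_0)$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $W(x)\omega(s)\le0$ for all $(x,s)$ near some $(x_0,s_1)\in\R^d\times(0,M_0)$;
\item[(ii)] $\omega(s_0)=0$.
\end{itemize}
Then there are data for which $J_h$ has a unique minimizer, and this minimizer equals $s_0$ on a ball.
\end{proposition}

\begin{proof}
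In case (ii) put $x_0=0$ and $s_1=s_0$. Let $\varrho=|x-x_0|$ and $\kappa=h'(s_0)>0$.

\step{1} \emph{The control.} Let $U(\lambda)$ be the smallest minimizer of $h(s)-\lambda s$ on $[0,M_0]$. The function $U$ is nondecreasing, vanishes for $\lambda\le0$, and tends to $M_0$ as $\lambda\to\infty$. Choose a point $\lambda_1>\kappa$ at which $U$ is differentiable and $\sigma_1=U(\lambda_1)>s_1$. As $U$ is bounded, $|U(\lambda)-\sigma_1|\le C|\lambda-\lambda_1|$ for all $\lambda$. If $h'(\sigma)$ exists, then $U(h'(\sigma))\le\sigma\le U(\lambda)$ for all $\lambda>h'(\sigma)$. Therefore
\begin{equation}\label{slope}
|\sigma-\sigma_1|\le C|h'(\sigma)-\lambda_1|\quad\text{for a.e. }\sigma\in(0,M_0).
\end{equation}
Fix $r\in(0,1)$ so small that
$$M_0\int_{B_{3r}}\cB<s_1<\sigma_1\int_{B_{2r}^c}\cB .$$
In case (i) we also require that $W\omega(\cS u)\le0$ on $B_{2r}(x_0)$ for every $u\in\cU_\beta$ with $\cS u(x_0)=s_1$. This is possible because $\nabla\cS u$ is uniformly bounded.

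Let $j(z)=140\int_0^z\tau^3(1-\tau)^3\,d\tau$, so that $j(1)=1$. For $r_1\ge2r$ define the $C^3$ function
$$\lambda(\varrho)=\begin{cases}
\kappa,&\varrho\le r,\\
\kappa+(\lambda_1-\kappa)\,j(\varrho/r-1),&r\le\varrho\le2r,\\
\lambda_1,&2r\le\varrho\le r_1,\\
\lambda_1\big(1-(\varrho-r_1)^4/r^4\big),&\varrho\ge r_1 .
\end{cases}$$
Put $u^*=s_0$ for $\varrho\le r$ and $u^*=U(\lambda(\varrho))$ for $\varrho>r$. Then $u^*=0$ for $\varrho\ge r_1+r$. The number $\cS u^*(x_0)$ depends continuously on $r_1$. It is smaller than $s_1$ for $r_1=2r$ and larger than $s_1$ for large $r_1$. We fix $r_1$ such that $\cS u^*(x_0)=s_1$.

Choose $\Phi\in C^3(\R^d)$ equal to $-w\lambda$ for $\varrho\le r_1+2r$, positive for $\varrho>r_1+r$, and equal to $\cB$ for large $|x|$. Then $F^\sharp=\Phi-\Delta\Phi\in C_c^1$, $\Phi=\cS F^\sharp$, and (a) holds. Finally let
$$\gamma=\min\big\{(\varrho-r)_+,\ (\varrho-r)_+^\nu\big\},\qquad\nu=\min\{1,\beta/2\}.$$
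This function is $1$-Lipschitz, tends to infinity, and satisfies $\gamma^4\le Cw$.

\step{2} \emph{Condition (b).} For $\varrho\ge2r$ it is clear, since $\gamma\ge r$ there and $F^\sharp$ is bounded. For $\varrho<2r$ we have $F^\sharp=-\kappa W+O(\gamma^2)$, which gives (b) in case (i).

In case (ii), the function $\eta=\cS u^*$ is radial and of class $C^1$. The difference $z=\eta-s_0$ solves $\Delta z=z$ in $B_r$, is constant on $\partial B_r$, and vanishes at the centre. By the strong maximum principle, $z=0$ in $B_r$. For $r<\varrho<2r$ the derivative $\eta''=\eta-u^*-(d-1)\eta'/\varrho$ is bounded, so $|\eta-s_0|\le C\gamma^2$. Since $\omega\in C^1$ and $\omega(s_0)=0$, we get $|\omega(\eta)|\le C\gamma^2$ on $B_{2r}$, and (b) follows.

\step{3} \emph{Condition (c).} Let $v=u-u^*$ and $v_\sigma=|\one_{\{u>\sigma\}}-\one_{\{u^*>\sigma\}}|$, so that $|v|=\int_0^{M_0}v_\sigma\,d\sigma$. By (a) and convexity, for $\varrho\le r_1+r$ the integrand of $D(u)$ equals $w\,\Xi$, where
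$$\Xi=\int_0^{M_0}|h'(\sigma)-\lambda(\varrho)|\,v_\sigma\,d\sigma .$$
We claim that, along almost every ray from $x_0$,
\begin{equation}\label{ray}
\Big(\int_r^{r_1+r}\gamma^2|v|\,d\varrho\Big)^2\le C\int_r^{r_1+r}\Xi\,d\varrho .
\end{equation}
It suffices to prove the corresponding inequality on each of four subintervals.

On $[r,3r/2]$, a bi-Lipschitz change of variable gives $\lambda=\kappa+cz^4$ and $\gamma\le Cz$, with $z\in[0,1]$. For each $\sigma$, the first inequality of Proposition \ref{onedim} yields
$$\Big(\int\gamma^2v_\sigma\,d\varrho\Big)^2\le C\int|h'(\sigma)-\lambda|\,v_\sigma\,d\varrho .$$
On $[3r/2,2r]$ and on $[r_1,r_1+r]$, such a change of variable gives $\lambda=\lambda_1-cz^4$. The second inequality of Proposition \ref{onedim} and \eqref{slope} yield the same estimate with $C|\sigma-\sigma_1|^{-3/4}$ in place of $C$. This factor is integrable, so the Cauchy-Schwarz inequality in $\sigma$ settles all three intervals. On $[2r,r_1]$ we have $u^*=\sigma_1$, and \eqref{slope} gives $\Xi\ge cv^2$. This proves \eqref{ray}.

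Let $\Omega=\{r<\varrho<r_1+r\}$. The one-dimensional Sobolev inequality on rays gives
$$\int_{|\xi|=1}\ \sup_{r<\varrho<r_1+r}|\varphi(x_0+\varrho\xi)|^2\,d\xi\le C\|\varphi\|_{H^1}^2\qquad(\varphi\in C_c^\infty).$$
With \eqref{ray}, this shows that $|\int_\Omega\gamma^2v\varphi|\le CD(u)^{1/2}\|\varphi\|_{H^1}$. For $\varrho\le r$ we have $\gamma=0$. For $\varrho\ge r_1+r$ the integrand of $D(u)$ is at least $\frac\alpha2wv^2\ge c\gamma^4v^2$. Thus (c) holds, and Theorem \ref{inverse} concludes the proof.
\end{proof}

We can now answer the question for an individual cost $h$.

\begin{theorem}\label{main}
Assume (H4), (H5) and that $h$ is not convex. If $(P)$ has an optimal control for all data, then
\begin{equation}\label{criterion}
2\beta d\le1,\qquad\omega\ge0\ \text{ on }[0,M_0],\qquad\omega>0\ \text{ on }N_h .
\end{equation}
Conversely, suppose that \eqref{criterion} holds and that $\{\omega=0\}$ has measure zero. Then, for all data, every minimizer of $J_{\bar h}$ is an optimal control for $(P)$; in particular one exists.
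\end{theorem}

\begin{proof}
Suppose that \eqref{criterion} fails. We check that Proposition \ref{singular} applies to $\bar h$ and some $s_0\in N_h$. If $\omega$ vanishes at a point of $N_h$, we use case (ii) with that point as $s_0$. If $\omega$ is negative somewhere, then by Lemma \ref{weight} case (i) holds with $|x_0|$ large and any $s_0\in N_h$. The remaining possibility is that $\omega>0$ on $N_h$ and $2\beta d>1$. Then case (i) holds with $x_0=0$ and $s_1=s_0\in N_h$. We thus obtain data for which the only minimizer of $J_{\bar h}$ takes a value in $N_h$ on a ball. By Lemma \ref{relax}, $J_h$ has no minimizer.

For the converse, let $u^*$ minimize $J_{\bar h}$, and put $\eta=\cS u^*$ and $E=\{u^*\in N_h\}$. Under (H5),
$$q_{ss}=\theta q_s\quad\text{with}\quad\theta=\omega-2m'/m,\qquad\text{and}\qquad2q_s-\theta q=-\omega q .$$
As in the proof of Theorem \ref{existence}, Theorem \ref{legendre} gives $W\omega(\eta)\le0$ a.e. on $E$. By Lemma \ref{weight} and \eqref{criterion}, $\omega(\eta)=0$ a.e. on $E$.

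The gradient of a Sobolev function vanishes a.e. on the inverse image of a null set \cite[Theorem 6.19]{LL}. Apply this first to $\eta\in H^2$ and then to its first derivatives. We get $\Delta\eta=0$ a.e. on $E$, hence $u^*=\eta$ and $\omega(u^*)=0$ a.e. on $E$. Since $\omega>0$ on $N_h$, the set $E$ is null. Lemma \ref{relax} concludes the proof.
\end{proof}

\begin{corollary}\label{cor}
Assume (H5) and let $\kappa>0$. Each of the following statements is equivalent to \eqref{threshold}.
\begin{itemize}
\item[(1)] Problem $(P)$ has an optimal control for all data and all $h$ satisfying (H4).
\item[(2)] For $h(s)=\kappa s$ and all data, every optimal control takes values in $\{0,M_0\}$ a.e.
\item[(3)] For $h(s)=\kappa s$ and all data, $J_h$ attains its infimum over the controls of the form $M_0\one_E$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $h_1(s)=\kappa s+s(M_0-s)$ satisfies (H4), with $\bar h_1(s)=\kappa s$ and $N_{h_1}=(0,M_0)$. By Theorem \ref{main} and (F2), \eqref{threshold} implies (1). Applied to $h_1$, together with Lemma \ref{relax}, the same theorem shows that \eqref{threshold} implies (2). By (F2), (2) implies (3).

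For $h_1$, the approximating controls in the proof of Lemma \ref{relax} have the form $M_0\one_E$, and on such controls $J_{h_1}=J_{\bar h_1}$. So each of (1) and (3) implies that $J_{h_1}$ has a minimizer for all data. Theorem \ref{main} then gives \eqref{threshold}.
\end{proof}

\begin{remark}
For the motility $e^{-ks}$ we have $\omega=k$, and for $(1+s)^{-k}$ we have $\omega=(k-1)/(1+s)$; here $k\ne0$. Take any nonconvex $h$ satisfying (H4). In the first model $(P)$ is solvable for all data exactly when $2\beta d\le1$ and $k>0$. In the second, this happens exactly when $2\beta d\le1$ and $k>1$.
\end{remark}

\section{Final comments}

The two conditions in \eqref{threshold} have a simple interpretation. For compactly supported controls $\int wu=\int W\,\cS u$, so $W$ is the price of the concentration of the substance. The inequality $2\beta d\le1$ says that this price is positive a.e. The function $m$ is, up to a constant, the density of the speed measure of the diffusion, which is the quantity that is averaged when the motility oscillates rapidly. This explains why the curvature of $m$, rather than that of the motility, enters the criterion.
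\vspace{3mm}

The assumption on $\{\omega=0\}$ in the converse part of Theorem \ref{main} cannot simply be deleted. If $\omega$ vanishes on an interval, Proposition \ref{singular}(i) gives data without an optimal control for every nonconvex $h$. We have not decided the case of an individual $h$ satisfying \eqref{criterion} when $\{\omega=0\}$ has positive measure and empty interior. Corollary \ref{cor} is not affected by this case.
\vspace{3mm}

We also do not know to what extent the condition of Theorem \ref{existence} is necessary for general drifts and matrices, since the proof of Theorem \ref{inverse} relies on the special form of $L_u$ under (H5). Remark \ref{indefinite} shows that the answer must be different there: for some anisotropic responses, convexity is unnecessary for every $\beta>0$.

\section{Appendix}

\begin{proposition}\label{lebesgue}
Let $X$ be a separable Hilbert space, $1\le k<\infty$ and $g\in L^k(\R^d;X)$. For a.e. $x_0$,
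$$\int\langle y\rangle^{-d-1}\|g(x_0+ry)-g(x_0)\|_X^k\,dy\to0\quad\text{as }r\to0 .$$
\end{proposition}

\begin{proof}
Let $A(r)$ be the average of $\|g-g(x_0)\|_X^k$ over $B_r(x_0)$. By the Lebesgue differentiation theorem, for a.e. $x_0$ we have $A(r)\to0$ as $r\to0$, and $A$ is then bounded on $(0,\infty)$. The integral is at most $C\sum_{j\ge0}2^{-j}A(2^jr)$, which tends to zero.
\end{proof}

\begin{proposition}\label{semigroup}
Assume (H5) and let $u\in\cU_\beta$. The operator $L_u=\frac1{2m_u}\Delta$ with domain $H^2$ is self-adjoint and nonpositive in $L^2(m_u\,dx)$. The semigroup $P_t^u=e^{tL_u}$ preserves positivity and contracts the $L^\infty$ norm. For $g\in L^2$ and $0\le t\le T$, the function
$$\cK_tg=\int_0^tP_\tau^u(g/m_u)\,d\tau$$
satisfies $\|\cK_tg\|_{H^1}\le C\|g\|_{H^{-1}}$, with $C$ independent of $u$ and $t$.
\end{proposition}

\begin{proof}
The operator $-L_u$ is associated with the Dirichlet form $\frac12\int|\nabla\varphi|^2$ on $H^1\subset L^2(m_u\,dx)$. The first assertions follow from this and from the Beurling-Deny criteria \cite[Section 1.3]{Davies}. Let $\varphi=(I-L_u)^{-1}(g/m_u)$. Then $m_u\varphi-\frac12\Delta\varphi=g$, so $\|\varphi\|_{H^1}\le C\|g\|_{H^{-1}}$. Moreover,
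$$\cK_tg=\int_0^tP_\tau^u\varphi\,d\tau+\varphi-P_t^u\varphi .$$
The semigroup contracts the norm $(\int m_u\varphi^2+\frac12|\nabla\varphi|^2)^{1/2}$, which is equivalent to that of $H^1$ uniformly in $u$.
\end{proof}

\begin{proposition}\label{onedim}
Let $g:[0,1]\to[0,1]$ be measurable and let $a\in\R$. Then
$$\Big(\int_0^1z^2g\,dz\Big)^2\le\frac43\int_0^1|z^4-a|\,g\,dz,\qquad|a|^{3/4}\Big(\int_0^1g\,dz\Big)^2\le4\int_0^1|z^4-a|\,g\,dz .$$
\end{proposition}

\begin{proof}
If $0\le f\le1$ on $\R$, then $(\int f\,dy)^2\le4\int|y-y_0|f\,dy$ for every $y_0$. Indeed, for a given mass the right-hand side is smallest when $f$ is the indicator of an interval centred at $y_0$. Let $z_0=(a_+)^{1/4}$. For $z\in[0,1]$,
$$|z^4-a|\ge z^2|z^3-z_0^3|,\qquad|z^4-a|\ge|a|^{3/4}|z-z_0|,$$
where for $a<0$ the second bound follows from Young's inequality. Apply the first observation with $y=z^3$ and with $y=z$.
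\end{proof}

\end{document}
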